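# On the complexity of finding accurately feasible and complementary critical points in constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint proved that $O(\epsilon_d^{-2})$ evaluations yield a scaled KKT point of a smooth constrained problem, or an approximate critical point of its infeasibility. Their result requires the feasibility and complementarity tolerances $\epsilon_p$ and $\epsilon_c$ to exceed the dual tolerance $\epsilon_d$. We remove this coupling, still without a constraint qualification. If the derivatives of orders one and $q\ge1$ are Lipschitz continuous and the objective is bounded near the feasible set, then for any $\epsilon_p\le\epsilon_c$,

$$O\left(\epsilon_d^{-(q+3)/(q+1)}+\log\epsilon_c^{-1}+\log\log\epsilon_p^{-1}\right)$$

evaluations of the functions and their first $q$ derivatives suffice. Moreover, a feasible start never leads to a report of infeasibility. Among deterministic methods with this last property, in unrestricted dimension and for small $\epsilon_d$, the bound is optimal when $q=1$, and for every $q$ when $\epsilon_c\le\epsilon_d^2$.

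**Keywords:** evaluation complexity, constrained nonlinear optimization, complementarity, lower bounds.

## 1 Introduction

In the corrigendum [6] to their paper [5], Cartis, Gould and Toint analyse a short-step homotopy method for problems with nonconvex equality and inequality constraints. Their main result [6, Thm. 2.9] is that $O(\epsilon_d^{-2})$ evaluations produce either a scaled Karush–Kuhn–Tucker (KKT) point or an approximate critical point of the constraint violation. It needs $\epsilon_d<\epsilon_p$ and $\epsilon_p+\epsilon_d\le\epsilon_c$. Accurate feasibility or complementarity is therefore guaranteed only at a cost of order $\epsilon_p^{-2}$ or $\epsilon_c^{-2}$.

The later bounds known to us that need no regularity of the constraints are also polynomial in these tolerances. With derivatives up to order $q$, the bound $O(\epsilon_p^{-1/q}\epsilon_d^{-(q+1)/q})$ is proved in [7] for similar scaled conditions, and unscaled conditions are treated in [1]. For inequality constraints and a strictly feasible start, Hinder and Ye [9] reach an approximate Fritz John point in $O(\epsilon^{-7/4})$ second-order iterations. The recent $O(\epsilon^{-2})$ bounds of [10] and [11] assume, respectively, linearly independent active gradients and a contractive feasibility step. Lower bounds for convex constraints accessed by projection are given in [8].

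We show that, under the assumptions of [6], complementarity costs only an additive logarithm and feasibility an additive double logarithm. Our method follows a short-step path as in [5, 6]. Without a constraint qualification, the end of this path may be far from every feasible point. We therefore search back along the path, and then bisect, to find where it separates from the feasible set. Lipschitz derivatives of order $q$ reduce the leading term to $\epsilon_d^{-(q+3)/(q+1)}$. This is the subject of Section 2.

Section 3 proves matching lower bounds for deterministic methods that do not report infeasibility from a feasible start, when $q=1$ or $\epsilon_c\le\epsilon_d^2$. For $q\ge2$, the optimal exponent in this regime is strictly larger than the unconstrained exponent $(q+1)/q$ of [2, 4].

## 2 An algorithm and its complexity

### 2.1 Stopping criteria

The problem is

$$\text{minimize } f(x)\ \text{ subject to }\ c_E(x)=0,\quad c_I(x)\ge0, \tag{2.1}$$

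with $x\in\mathbb R^n$. We write $c=(c_E,c_I)$, $c^-=(c_E,\min[0,c_I])$ and $g=\nabla f$, and $J$ is the Jacobian of $c$. Norms are Euclidean, or induced by the Euclidean norm, unless marked otherwise.

Let $0<\epsilon_p\le\epsilon_c$, $\epsilon_d\in(0,1]$ and $\delta\in(0,1)$. We seek $x$ such that, for some $y$ with $y_I\le0$,

$$\|c^-(x)\|\le\epsilon_p,\qquad \frac{\|g(x)+J(x)^Ty\|}{\|(y,1)\|}\le\epsilon_d,\qquad \frac{\sum_i|y_ic_i(x)|}{\|(y,1)\|}\le\epsilon_c. \tag{2.2}$$

A method may instead report local infeasibility. It must then return $x$ such that, for some unit vector $z$ with $z_I\le0$,

$$\|c^-(x)\|>\delta\epsilon_p,\qquad \|J(x)^Tz\|\le\epsilon_d,\qquad \langle z,c(x)\rangle\ge\tfrac12\|c^-(x)\|. \tag{2.3}$$

These conditions imply alternatives (i) and (ii) of [6, Thm. 2.9], respectively. They are slightly stronger, because (2.2) allows no cancellation among the products $y_ic_i$, and (2.3) ties $z$ to the violation.

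We call a method *reliable* if it always achieves (2.2) or (2.3), and achieves (2.2) whenever its starting point is feasible.

### 2.2 Restoration and bisection for conic systems

We first study a system $G(w)\in K$, where $K$ is a closed convex cone with polar $K^\circ$ and the Jacobian $G'$ is Lipschitz continuous with constant $\frac14$. Define

$$\phi(w)=\operatorname{dist}(G(w),K),\qquad l(w,s)=\operatorname{dist}(G(w)+G'(w)s,K).$$

Let $d(w)$ be the distance from $w$ to the solution set $\mathcal S=\{w:\phi(w)=0\}$. The remainder in the linearization of $G$ has norm at most $\frac18\|s\|^2$, so

$$|\phi(w+s)-l(w,s)|\le\tfrac18\|s\|^2. \tag{2.4}$$

The distance to $K$ is the support function of $\{z\in K^\circ:\|z\|\le1\}$. The minimax theorem therefore gives, for $t\ge0$,

$$\min_{\|s\|\le t}l(w,s)=\max_{z\in K^\circ,\ \|z\|\le1}\left[\langle z,G(w)\rangle-t\|G'(w)^Tz\|\right], \tag{2.5}$$

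and a positive maximum is attained at a unit vector. Finally, if $\|z\|=1$ and $\|v-w\|\le t$, then

$$\|G'(v)^Tz\|\le\|G'(w)^Tz\|+\tfrac14t,\qquad \langle z,G(v)\rangle\ge\langle z,G(w)\rangle-t\|G'(w)^Tz\|-\tfrac18t^2. \tag{2.6}$$

Our first tool is a safeguarded form of Robinson's Newton method for conic systems [12].

**Algorithm 2.1: Restore$(w,\eta)$, for $\eta>0$.**

1. If $\phi(w)\le\eta$, return $w$.
2. Let $s$ minimize $l(w,s)$ subject to $\|s\|\le\phi(w)$.
3. If $l(w,s)>\frac12\phi(w)^2$, reject $s$ and return $w$ as *blocked*. Otherwise replace $w$ by $w+s$ and go to Step 1.

**Lemma 2.1.** Suppose that $\phi(w)\le\frac12$. Then Restore$(w,\eta)$ returns a point $v$ with $\phi(v)\le\phi(w)$ and $\|v-w\|\le2\phi(w)$. It accepts at most $k$ steps if $\phi(w)^{2^k}\le\eta$. If $v$ is blocked, then $0<\phi(v)\le d(v)$.

**Proof.** By (2.4), an accepted step gives $\phi(w+s)\le\phi(w)^2\le\frac12\phi(w)$, and its length is at most $\phi(w)$. This proves all but the last claim. If $v$ is blocked, then $\phi(v)>\eta$, and (2.4) gives $\phi(v+s)>0$ whenever $\|s\|\le\phi(v)$. □

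Let $\ell_j=(3/4)^j$, and note that $0.003<\ell_{20}<0.004$. Fix an integer $N\ge20$ and put $\rho=\ell_N$. We distinguish three kinds of point.

- A point $w$ is *critical* if $\phi(w)\le\rho^2$ and some unit $z\in K^\circ$ satisfies
$$\|G'(w)^Tz\|\le6\quad\text{and}\quad\langle z,G(w)\rangle\ge-16\rho. \tag{2.7}$$
- It is *regular* if $\phi(w)\le\rho^2$ and it is not critical.
- It is *$\alpha$-remote* if $0<\phi(w)\le\alpha\,d(w)$.

Under the hypothesis of Lemma 2.1, Restore$(w,\rho^2)$ thus returns a point that is regular, critical or 1-remote. The next result is a quantitative local error bound of the type established in [13].

**Lemma 2.2.** Suppose that $w$ is regular. Then $d(w)\le\rho^2$, no point within distance $\rho$ of $w$ is 2-remote, and Restore$(w,\eta)$ is not blocked for any $\eta>0$.

**Proof.** Let $\|v-w\|\le3\rho$. Suppose that a unit $z\in K^\circ$ had $\langle z,G(v)\rangle>0$ and $\|G'(v)^Tz\|\le5$. Then (2.6), with $v$ and $w$ exchanged, would give (2.7), so there is no such $z$. Since $\langle z,G(v)\rangle\le\phi(v)$ for all unit $z\in K^\circ$, (2.5) shows that

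$$l(v,s)=0\quad\text{for some }s\text{ with }\|s\|\le\tfrac15\phi(v). \tag{2.8}$$

The iterates of Restore$(w,\eta)$ stay within $2\rho^2$ of $w$, and hence none is blocked.

Now let $\|v-w\|\le\rho$ and $\phi(v)\le4\rho$, and take the steps (2.8) repeatedly from $v$. By (2.4), each at least halves $\phi$. Their total length is at most $\frac25\phi(v)<2\rho$, so (2.8) remains available and the iterates converge to a point of $\mathcal S$. Therefore

$$d(v)\le\tfrac25\phi(v). \tag{2.9}$$

In particular $d(w)\le\rho^2$. A 2-remote point $v$ within $\rho$ of $w$ would have $\phi(v)\le2(\rho+\rho^2)\le4\rho$. Then (2.9) would give $0<\phi(v)\le\frac45\phi(v)$, which is impossible. □

We now shrink a bracket that has one regular end.

**Algorithm 2.2: Bisect$(w^-,w^+)$.**

For $j=20,\dots,N-1$, set $\ell=\ell_j$ and perform the following steps.

1. If $\phi(w^+)>\ell/8$, let $\bar s$ be the shortest vector with $l(w^+,\bar s)\le\ell^2$. Put $\lambda=\ell/(16\phi(w^+))$ and replace $w^+$ by $w^++(1-\lambda)\bar s$.
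2. Compute $v=\text{Restore}(\frac12(w^-+w^+),\rho^2)$. If $v$ is regular, set $w^-=v$. Otherwise set $w^+=v$.

**Lemma 2.3.** Suppose that $w^-$ is regular, that $w^+$ is critical or 1-remote, and that $\|w^+-w^-\|\le\ell_{20}$. Then Algorithm 2.2 is well defined and evaluates $G$ and $G'$ at no more than $6N$ new points. On exit, $w^-$ is regular, $w^+$ is critical and $\|w^+-w^-\|\le\rho$.

**Proof.** Let $\alpha_j=\prod_{i=20}^{j-1}(1+18\ell_i)$, so that $1\le\alpha_j\le\exp(72\ell_{20})<2$. We show by induction that, at the start of stage $j$,

$$w^-\text{ is regular},\qquad w^+\text{ is critical or }\alpha_j\text{-remote},\qquad\|w^+-w^-\|\le\ell_j. \tag{2.10}$$

Suppose that the test in Step 1 holds. Then $\phi(w^+)>\rho^2$, so $w^+$ is $\alpha_j$-remote, and $0<\lambda<\frac12$. Let $\bar w$ be a point of $\mathcal S$ nearest to $w^+$. Lemma 2.2 gives $d(w^+)\le\ell+\rho^2\le2\ell$. From (2.4) and $\rho\le\frac34\ell$, we obtain

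$$l(w^+,\bar w-w^+)\le\tfrac12\ell^2\quad\text{and}\quad l(w^+,w^--w^+)\le\rho^2+\tfrac18\ell^2\le\ell^2.$$

The closed convex set $\{s:l(w^+,s)\le\ell^2\}$ thus contains both displacements. Its shortest element $\bar s$ exists and satisfies

$$\|\bar s\|\le d(w^+)\quad\text{and}\quad\langle\bar s,w^--w^+\rangle\ge\|\bar s\|^2.$$

Write $w'=w^++(1-\lambda)\bar s$. The second inequality gives $\|w'-w^-\|\le\|w^+-w^-\|\le\ell$. The first gives

$$d(w')\ge\lambda d(w^+)\ge\frac{\lambda\phi(w^+)}{\alpha_j}=\frac{\ell}{16\alpha_j}>0.$$

Convexity of $l(w^+,\cdot)$ and (2.4) give

$$\phi(w')\le\lambda\phi(w^+)+\ell^2+\tfrac18\ell^2=\frac{\ell}{16}(1+18\ell)\le\frac\ell8.$$

Hence $w'$ is $\alpha_{j+1}$-remote.

Step 2 therefore always starts with $\phi(w^+)\le\ell/8$. Expanding $G$ about the midpoint and using convexity of the distance to $K$, we find that

$$\phi\left(\tfrac12(w^-+w^+)\right)\le\tfrac12\left(\tfrac18\ell+\rho^2\right)+\tfrac1{32}\ell^2\le\tfrac18\ell.$$

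By Lemma 2.1, $v$ lies within $\ell/4$ of the midpoint, and so within $\ell_{j+1}$ of both ends. It is regular, critical or 1-remote. This proves (2.10) for $j+1$.

On exit (2.10) holds with $j=N$. Lemma 2.2 shows that $w^+$ is not 2-remote, so it is critical.

The restoration at stage $j$ starts with $\phi\le\ell_j$ and has target $\ell_{2N}$. It therefore accepts at most $\lceil\log_2(2N/j)\rceil$ steps. With two further evaluations per stage, the total is at most

$$\sum_{j=1}^N\left(4+\log_2\frac Nj\right)=4N+\log_2\frac{N^N}{N!}\le6N.\qquad\square$$

These three proofs use the Lipschitz property of $G'$ only inside unit balls centred at points where $\phi\le1$.

### 2.3 A three-phase algorithm for constrained optimization

Fix an integer $q\ge1$ and constants $\kappa_{\mathcal C},\Delta>0$. Let $\mathcal C_1=\{x:\|c^-(x)\|\le\kappa_{\mathcal C}\}$, and let $\mathcal C_\Delta$ be its open $\Delta$-neighbourhood. For $q=1$, the following assumptions are those of [6].

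**A1.** The function $c$ is $q$ times continuously differentiable on $\mathbb R^n$, and so is $f$ on $\mathcal C_\Delta$.

**A2.** For $j\in\{1,q\}$, the $j$-th derivatives of $c$ on $\mathbb R^n$ and of $(f,c)$ on $\mathcal C_\Delta$ are Lipschitz continuous with constant $L_j$.

**A3.** On $\mathcal C_1$ we have $f_{\rm low}\le f\le f_{\rm up}$, where $f_{\rm up}\ge f_{\rm low}+1$.

One *evaluation* supplies the problem functions and their derivatives up to order $q$ at one point. Throughout, we suppose that $\epsilon_p\le\kappa_{\mathcal C}$ and that

$$L\ge\max\left[1,\ 4L_1,\ L_q,\ \Delta^{-(q+1)},\ \frac1{(1-\delta)\kappa_{\mathcal C}}\right]. \tag{2.11}$$

The need to know $L$ is removed after Theorem 2.7. Set

$$a=\frac1{2000},\qquad\theta=\frac{\epsilon_d}8,\qquad\sigma=\frac\theta L,\qquad\tau=\frac{\theta^2}L,\qquad r=(a\sigma)^{2/(q+1)}.$$

Let $N\ge20$ be the least integer for which $\rho=\ell_N$ satisfies

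$$30\tau\rho\le(1-\delta)\epsilon_c. \tag{2.12}$$

Lengths will be measured in units of $\sigma$ and function values in units of $\tau$. Let $K_c=\{u:u_E=0,\ u_I\ge0\}$. Phase 1 works with

$$x=\sigma w,\qquad G(w)=c(x)/\tau,\qquad K=K_c. \tag{2.13}$$

If it finds $x_1$ with $\|c^-(x_1)\|\le\delta\epsilon_p$, then Phases 2 and 3 work with

$$w=(\xi,t),\qquad x=\sigma\xi,\qquad G(w)=\begin{pmatrix}(f(x)-f(x_1))/\tau-t/4\\ (c(x)-c^-(x_1))/\tau\end{pmatrix},\qquad K=\mathbb R_-\times K_c. \tag{2.14}$$

The scalar $t$ plays the role of the objective target in [6], but is now a variable.

For (2.13), $G'$ is globally $\frac14$-Lipschitz. For (2.14), $\phi(w)\le1$ implies $\|c^-(x)\|\le\tau+\delta\epsilon_p\le\kappa_{\mathcal C}$, so $x\in\mathcal C_1$. In particular $\mathcal S$ is closed. Since (2.11) gives $\sigma<\Delta$, the Jacobian $G'$ is $\frac14$-Lipschitz on the unit ball about any such $w$. Section 2.2 therefore applies to both systems.

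To save evaluations, Phases 1 and 2 use an approximation $\tilde l$ to $l$. Let $\bar x$ be the last point evaluated in the current phase. If there is none, or if $\|x-\bar x\|>r$, we first evaluate at $x$ and set $\bar x=x$. We then form $\tilde l(w,s)$ like $l(w,s)$, but take the values and first derivatives at $x$ from the degree-$q$ Taylor polynomials about $\bar x$.

The errors in these values and derivatives are at most $Lr^{q+1}=a^2\tau$ and $Lr^q\le a\theta$, respectively. In Phase 2 this uses $r<\Delta$ and the bound $\phi(w)\le1$, which Lemma 2.5 maintains. Thus, for $\|s\|\le a$,

$$|\tilde l(w,s)-l(w,s)|\le2a^2\quad\text{and}\quad|\tilde l(w,s)-\phi(w+s)|\le3a^2. \tag{2.15}$$

A polygonal path of length $D$ in $x$ requires at most $1+D/r$ evaluations. Algorithms 2.1 and 2.2 always use exact data.

**Algorithm 2.3: The short-step algorithm with bisection.**

A starting point $x_0$ is given.

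*Phase 1*, using (2.13):

- **1a.** If $\|c^-(x_0)\|\le\delta\epsilon_p$, set $x_1=x_0$ and go to Phase 2. Otherwise set $w=x_0/\sigma$.
- **1b.** Let $s$ minimize $\tilde l(w,s)$ subject to $\|s\|\le a$. If $\tilde l(w,s)\le\tilde l(w,0)-a$, replace $w$ by $w+s$ and repeat this step.
- **1c.** If $\phi(w)\le4a$, replace $w$ by Restore$(w,\delta\epsilon_p/\tau)$. If that call is blocked, add its rejected step to $w$.
- **1d.** Set $x_1=\sigma w$. If $\|c^-(x_1)\|>\delta\epsilon_p$, return $x_1$ and report local infeasibility.

*Phase 2*, using (2.14):

- **2a.** Set $w_0=(x_1/\sigma,0)$ and $k=0$. If $w_0$ is critical, set $w_*=w_0$ and go to Step 3d.
- **2b.** Set $v_k=w_k-(0,2a)$, and let $s_k$ minimize $\tilde l(v_k,s)$ subject to $\|s\|\le a$.
- **2c.** If $\tilde l(v_k,s_k)\le3a^2$, set $w_{k+1}=v_k+s_k$, increase $k$ by one and go to Step 2b. Otherwise set $M=k+1$ and $w_M=v_k$.

*Phase 3*, using (2.14):

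- **3a.** Set $(i^-,w^-)=(0,w_0)$ and $(i^+,w^+)=(M,w_M)$. While $i^+>i^-+1$, let $k=\lfloor(i^-+i^+)/2\rfloor$ and $v=\text{Restore}(w_k,\rho^2)$, and assign $(k,v)$ to $(i^-,w^-)$ if $v$ is regular and to $(i^+,w^+)$ otherwise.
- **3b.** Apply Bisect$(w^-,w^+)$.
- **3c.** Set $w_*=\text{Restore}(w^-,(1-\delta)\epsilon_p/\tau)$.
- **3d.** Return the point $x_*$ corresponding to $w_*$.

We begin the analysis with Phase 1.

**Lemma 2.4.** (cf. [6, Lem. 2.4]) Suppose that A1–A2 hold. Then Step 1b needs at most $1+2\|c^-(x_0)\|/(\theta r)$ evaluations in total. If the algorithm stops in Step 1d, then $x_1$ satisfies (2.3).

**Proof.** By (2.15), each move in Step 1b reduces $\phi$ by at least $a-6a^2\ge a/2$, and it displaces $x$ by at most $a\sigma$. The path therefore has length at most $2\sigma\|c^-(x_0)\|/\tau=2\|c^-(x_0)\|/\theta$. This proves the first claim.

When Step 1b ends, (2.15) gives $\min_{\|s\|\le a}l(w,s)\ge\phi(w)-2a$. If $\phi(w)>4a$, then (2.5) provides a unit $z\in K_c^\circ$ with

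$$\langle z,G(w)\rangle-a\|G'(w)^Tz\|\ge\phi(w)-2a.$$

As $\langle z,G(w)\rangle\le\phi(w)$, it follows that

$$\|G'(w)^Tz\|\le2\quad\text{and}\quad\langle z,G(w)\rangle\ge\tfrac12\phi(w). \tag{2.16}$$

If instead $\phi(w)\le4a$, the algorithm can stop in Step 1d only after a blocked restoration. Let $v$ be the blocked point and $s$ the rejected step, so that $l(v,s)>\frac12\phi(v)^2$. By (2.5), some unit $z\in K_c^\circ$ satisfies

$$l(v,s)=\langle z,G(v)\rangle-\phi(v)\|G'(v)^Tz\|.$$

Hence $\|G'(v)^Tz\|\le1$. From (2.6) and (2.4), $\|G'(v+s)^Tz\|\le2$ and

$$\langle z,G(v+s)\rangle\ge l(v,s)-\tfrac18\phi(v)^2\ge\tfrac12\left[l(v,s)+\tfrac18\phi(v)^2\right]\ge\tfrac12\phi(v+s).$$

In both cases (2.16) holds at the final point. Since $G'=J/\theta$ and $2\theta\le\epsilon_d$, this yields (2.3). □

Phase 2 builds a path from a solution of the system to a remote point.

**Lemma 2.5.** (cf. [6, Lem. 2.3 and 2.7]) Suppose that A1–A3 hold and that Step 2b is reached. Then Phase 2 ends with

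$$M\le3+\frac{4(f_{\rm up}-f_{\rm low})}{a\tau}, \tag{2.17}$$

after at most $4+4(f_{\rm up}-f_{\rm low})/(\theta r)$ evaluations. For $k<M$ we have $\phi(w_k)\le a/2$ and $\|w_{k+1}-w_k\|\le3a$, and $w_M$ is 1-remote.

**Proof.** Note that $\phi(w_0)=0$. Suppose that $\phi(w_k)\le a/2$. Lowering $t$ by $2a$ raises the first component of $G$ by $a/2$, so $\phi(v_k)\le a$.

If $s_k$ is accepted, (2.15) gives $\phi(w_{k+1})\le6a^2\le a/2$. Otherwise (2.15) gives $\phi(v_k+s)>0$ for all $\|s\|\le a$, and so $0<\phi(v_k)\le a\le d(v_k)$. In either case $\|w_{k+1}-w_k\|\le3a$.

Each accepted iteration lowers $t$ by at least $a$. For $k<M$, A3 and the first component of $G$ then give

$$\frac{f_{\rm low}-f_{\rm up}}\tau+\frac{ka}4\le\phi(w_k)\le\frac a2,$$

which proves (2.17). The path in $x$ has length at most $Ma\sigma\le3a\sigma+4(f_{\rm up}-f_{\rm low})/\theta$. The evaluation bound follows because $a\sigma\le r$. □

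### 2.4 The complexity bound

We next translate the output of Phase 3 back to problem (2.1).

**Lemma 2.6.** (cf. [6, Lem. 2.8]) Suppose that A1–A3 hold and that Phase 2 is entered. Then Algorithm 2.3 returns a point $x_*$ satisfying (2.2).

**Proof.** We claim that some unit $z=(\nu,z_c)\in K^\circ$ satisfies

$$\|G'(w_*)^Tz\|\le7,\qquad\langle z,G(w_*)\rangle\ge-29\rho,\qquad\phi(w_*)\le\min\left[\rho^2,\frac{(1-\delta)\epsilon_p}\tau\right]. \tag{2.18}$$

This is immediate if $w_0$ is critical. Otherwise $w_0$ is regular. By Lemmas 2.1 and 2.5, Step 3a then ends with $w^-$ regular and $w^+$ critical or 1-remote. These points lie within $a$ of two consecutive points of the path, so $\|w^+-w^-\|\le5a\le\ell_{20}$.

Lemma 2.3 shows that Step 3b produces a regular $w^-$ within $\rho$ of a critical $w^+$. By Lemmas 2.1 and 2.2, Step 3c is not blocked, the last inequality in (2.18) holds, and $\|w_*-w^+\|\le\rho+2\rho^2\le2\rho$. Applying (2.6) to the vector that satisfies (2.7) at $w^+$ completes the proof of (2.18).

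From (2.14) and (2.18),

$$\|c^-(x_*)\|\le\tau\phi(w_*)+\delta\epsilon_p\le\epsilon_p,\qquad\|\nu g(x_*)+J(x_*)^Tz_c\|\le7\theta. \tag{2.19}$$

Let $\Pi$ be the projection of $G(w_*)$ onto $K$. Every product $z_i\Pi_i$ is nonpositive, and $\|G(w_*)-\Pi\|\le\rho^2$. Hence

$$\sum_i|z_iG_i(w_*)|\le-\langle z,\Pi\rangle+\rho^2\le29\rho+2\rho^2\le30\rho.$$

Using (2.12) and $\epsilon_p\le\epsilon_c$, we deduce that

$$\sum_i\left|[z_c]_i\,c_i(x_*)\right|\le30\tau\rho+\delta\epsilon_p\le\epsilon_c. \tag{2.20}$$

Now $\nu\ge0$ and $[z_c]_I\le0$. If $\nu>0$, put $y=z_c/\nu$. Then $\|(y,1)\|=1/\nu$, and (2.19)–(2.20) give (2.2). If $\nu=0$, then $\|z_c\|=1$, and we put $y=\lambda z_c$ with $\lambda\ge\|g(x_*)\|/\theta$. The dual residual is at most $8\theta\lambda\le\epsilon_d\|(y,1)\|$, and (2.2) again follows. □

We can now state the main result.

**Theorem 2.7.** Suppose that A1–A3 hold for some $q\ge1$, and that $L$ satisfies (2.11). Let $\epsilon_d\in(0,1]$, $\epsilon_p\in(0,\kappa_{\mathcal C}]$ and $\epsilon_c\ge\epsilon_p$. Then Algorithm 2.3 terminates after at most

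$$\kappa_\delta\left[\frac{L\left(\|c^-(x_0)\|+f_{\rm up}-f_{\rm low}\right)}{\epsilon_d^{(q+3)/(q+1)}}+\log\left(2+\frac1{\epsilon_c}\right)+\log\log\left(4+\frac1{\epsilon_p}\right)\right] \tag{2.21}$$

evaluations, where $\kappa_\delta$ depends only on $\delta$. The point returned satisfies either

(i) the scaled KKT conditions (2.2), or

(ii) the local infeasibility conditions (2.3).

Alternative (i) holds whenever Phase 2 is entered, and in particular whenever $\|c^-(x_0)\|\le\delta\epsilon_p$.

**Proof.** The statements about the output are Lemmas 2.4 and 2.6. It remains to count evaluations, and the implied constants below depend only on $\delta$.

We have $1/(\theta r)\le64(L/a)\,\epsilon_d^{-(q+3)/(q+1)}$. By Lemmas 2.4 and 2.5, Step 1b and Phase 2 are therefore covered by the first term of (2.21). Since $\tau\le1$, (2.12) gives $N=O(\log(2+1/\epsilon_c))$, so Lemma 2.3 shows that Step 3b is covered by the second term. Lemma 2.1 shows that Steps 1c and 3c are covered by the third.

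Step 3a calls Restore at most $1+\log_2M$ times. Because $2^{-N}\le\rho^2$, each call needs at most $2+\log_2N$ evaluations. The total is at most

$$(1+\log_2M)^2+(2+\log_2N)^2=O\left(\sqrt M+N\right).$$

Finally, (2.17), $L\ge1$ and $f_{\rm up}-f_{\rm low}\ge1$ give $\sqrt M=O(L(f_{\rm up}-f_{\rm low})/\epsilon_d)$, which the first term absorbs. The remaining steps use $O(1)$ evaluations. □

For $q=1$, the bound is $O(\epsilon_d^{-2}+\log\epsilon_c^{-1}+\log\log\epsilon_p^{-1})$. The $O(\epsilon_d^{-2})$ budget of [6] thus suffices even when $\epsilon_c=\exp(-\epsilon_d^{-2})$ and $\epsilon_p=\exp(-\exp(\epsilon_d^{-2}))$.

The same order is attainable without knowing $L$. Let

$$B=\epsilon_d^{-(q+3)/(q+1)}+\log(2+1/\epsilon_c)+\log\log(4+1/\epsilon_p), \tag{2.22}$$

and run the algorithm from $x_0$ with $L=2^j$ for $j=0,1,\dots$. Abandon run $j$ if it exceeds $4^jB$ evaluations or $4^j\epsilon_d^{-2}B$ subproblems, meets an infeasible subproblem, or requests $f$ outside $\mathcal C_1$. Stop at the first output that satisfies the condition claimed for it. The bounds above grow at most linearly with $L$, so every run beyond an index independent of the tolerances succeeds. The total cost is $O(B)$ evaluations.

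Theorem 2.7 concerns evaluations only. All steps come from convex subproblems, but deciding whether a unit vector satisfies (2.7) is in general a nonconvex problem. It needs no further evaluations, and we do not bound its arithmetic cost.

## 3 Sharpness of the bound

Let $\mathcal P_q$ be the class of problems, of any size, that satisfy A1–A3 with $\kappa_{\mathcal C}=\Delta=1$ and

$$L_1,\ L_q,\ f_{\rm up}-f_{\rm low},\ \|c^-(x_0)\|\ \le\ \Gamma_q.$$

Here $\Gamma_q$ is a sufficiently large constant depending only on $q$. We consider deterministic methods that learn about the problem only through evaluations, and we count the returned point as evaluated. As in the resisting-oracle arguments of [4], each example is completed in response to the method's requests.

We use a smooth bump $\beta(v)=\chi(\|v\|^2)\in[0,1]$ that equals one for $\|v\|\le\frac14$ and zero for $\|v\|\ge\frac12$. Its derivatives are bounded independently of the dimension.

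### 3.1 The dual tolerance

In the first example, $T$ layers must be filled one after another. Each has $T$ channels, of which only one can carry substantial volume. That channel is revealed only where the correct channel of the previous layer is nearly full. Chains of this general kind underlie [4]. Here small changes in the constraints open or close long channels, which is what raises the exponent.

Let $h>0$ and $\pi\in\{1,\dots,T\}^T$, with $\pi_1=1$. The variables are $x=(v,b,s)$, where $v,b\in\mathbb R^{T\times T}$ and $s\in\mathbb R^T$. Write $v_i$ for row $i$ of $v$ and $e_j$ for the $j$-th coordinate vector. Let $P$ be the polytope

$$v_{ij}\ge0,\qquad0\le b_{ij}\le102,\qquad s_i=\sum_jv_{ij},\qquad s_i\le h,$$

and let $c_P$ be the vector of affine constraint functions that define it. Put $u_1=0$ and $u_i=h-s_{i-1}$ for $i\ge2$, and define

$$Q(x)=\sum_iu_is_i+\sum_{i,j}b_{ij}v_{ij}.$$

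Every term of $Q$ is nonnegative on $P$. Finally, set

$$\psi_{ij}=102\ \ (j\ne\pi_i),\qquad\psi_{11}=0,\qquad\psi_{i\pi_i}=102\left[1-\beta\left(v_{i-1}/h-e_{\pi_{i-1}}\right)\right]\ \ (i\ge2).$$

The nonconstant components of $\psi$ depend on disjoint blocks of variables. Hence

$$\|\nabla^j\psi\|\le\kappa_jh^{-j}\qquad(j\ge1), \tag{3.1}$$

with $\kappa_j$ independent of $T$, $h$ and $\pi$. With $m=b-\psi$ and a weight $\Lambda>0$, the problem is

$$\text{minimize }-\sum_is_i\quad\text{subject to}\quad1-Q\ge0,\quad1-m_{ij}\ge0,\quad1+m_{ij}\ge0,\quad x\in P, \tag{3.2}$$

where $x\in P$ is imposed through the functions $\Lambda c_P$. Large weights are admissible because A1–A3 do not bound $J$. The starting point $v=0$, $s=0$, $b=\psi(0)$ is feasible and independent of $\pi$.

Let $\zeta=10^{-4}$ and $h_0=\max[2000,\kappa_1/\zeta]$.

**Lemma 3.1.** Fix $T$, $\pi$ and $h\ge h_0$. If $\Lambda$ is sufficiently large, then every point satisfying (2.2) for problem (3.2), with all three tolerances equal to $\zeta$, has $\|v_T/h-e_{\pi_T}\|<\frac12$.

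**Proof.** Suppose that there are counterexamples for a sequence $\Lambda\to\infty$.

*Passing to the limit.* Normalize $(1,y)$ to unit length. Denote its components for the objective and the four groups of constraints by $\nu,-\lambda,-\omega^+,-\omega^-$ and $y^P$, so that $\nu,\lambda,\omega^\pm\ge0$. Let $R$ be the gradient of $\nu f+\lambda Q+\langle\omega^+-\omega^-,m\rangle$, and let $A$ be the Jacobian of $c_P$. Then (2.2) gives

$$\|R+\Lambda A^Ty^P\|\le\zeta\quad\text{and}\quad\Lambda|\langle y^P,c_P(x)\rangle|\le\zeta. \tag{3.3}$$

For $x'\in P$ we have $\langle y^P,c_P(x')\rangle\le0$, and so $\langle R,x'-x\rangle\ge-\zeta-\zeta\|x'-x\|$.

The violation of $c_P$ tends to zero. Along a subsequence, the points therefore converge to some $x\in P$, and the normalized multipliers converge too. By (3.3), the limit satisfies $A^Ty^P=0$ and $\langle y^P,c_P(x)\rangle=0$, so $\langle y^P,c_P(\cdot)\rangle$ vanishes identically. Some point of $P$ satisfies all its inequalities strictly, and its equalities have independent gradients. Hence $y^P=0$.

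In the limit, then, $(\nu,\lambda,\omega^+,\omega^-)$ is a unit vector, $Q\le2$, $|m_{ij}|\le2$, $\|v_T/h-e_{\pi_T}\|\ge\frac12$ and

$$\lambda|1-Q|+\sum_{i,j}\left(\omega^+_{ij}|1-m_{ij}|+\omega^-_{ij}|1+m_{ij}|\right)\le\zeta. \tag{3.4}$$

Since $\|\nabla\psi\|\le\zeta$ and $\|\omega^+-\omega^-\|\le1$, every $p=(p_v,p_b,p_s)$ with $x+p\in P$ satisfies

$$-\nu\sum_i[p_s]_i+\lambda\langle\nabla Q,p\rangle+\langle\omega^+-\omega^-,p_b\rangle\ge-\zeta(1+2\|p\|). \tag{3.5}$$

*The structure of $x$.* For $j\ne\pi_i$ we have $b_{ij}\ge100$, so the corresponding $v_{ij}$ sum to at most $0.02$. Consequently,

$$s_i\ge h-100\quad\text{implies}\quad\|v_i-he_{\pi_i}\|\le101\le h/4.$$

It follows that $s_T<h-100$. Let $k$ be the first index with $s_k<h-100$. Call the pairs $(i,\pi_i)$ with $i\le k$ *open*, and all other pairs *closed*. Open pairs have $\psi_{ij}=0$ and $b_{ij}\le2$.

For $k<i\le T$ we have $u_i\ge100$. Indeed, this holds for $i=k+1$, and $u_i\ge100$ forces $s_i\le0.02$ and thus $u_{i+1}\ge100$. The sum $\mu$ of $v_{ij}$ over all closed pairs therefore satisfies $\mu\le Q/100\le0.02$.

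We now apply (3.5) to three displacements.

*First displacement.* Let $\gamma_{ij}=\max[\omega^+_{ij},\omega^-_{ij}]\le1$, and change only $b$, by $[p_b]_{ij}=-\gamma_{ij}m_{ij}$. This moves each $b_{ij}$ towards $\psi_{ij}$, so $x+p\in P$, and $\|p\|\le2$. On open pairs $b_{ij}$ does not increase, whence $\langle\nabla Q,p\rangle\le2\mu$.

Writing $-m_{ij}=-1+(1-m_{ij})$ and $m_{ij}=-1+(1+m_{ij})$, and using (3.4), we obtain

$$\langle\omega^+-\omega^-,p_b\rangle\le-\|(\omega^+,\omega^-)\|^2+\zeta.$$

Thus (3.5) yields

$$\|(\omega^+,\omega^-)\|^2\le2\mu+6\zeta\le0.05. \tag{3.6}$$

*Second displacement.* Let $i\le k$ be the first index with $s_i\le h-1$, and increase $s_i$ and $v_{i\pi_i}$ by one. Then $x+p\in P$ and $\|p\|=\sqrt2$. Moreover $\langle\nabla Q,p\rangle\le u_i+b_{i\pi_i}\le3$, so

$$\nu\le3\lambda+4\zeta. \tag{3.7}$$

*Third displacement.* Define $x'=x+p\in P$ as follows. On closed pairs, set $v'_{ij}=0$ and $b'_{ij}=b_{ij}$. On open pairs, set $b'_{ij}=0$, with $v'_{i\pi_i}=h$ for $i<k$ and $v'_{k\pi_k}=v_{k\pi_k}$. Let $s'_i=\sum_jv'_{ij}$.

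Each term of $Q$ is a product $YZ$ of affine functions, and its derivative along $p$ is $Y'Z+YZ'-2YZ$, where primes denote values at $x'$. In every term one factor vanishes at $x'$, while the other grows by a factor of at most $1.1$:

- for $i\le k$, we have $u_i'=0$ and $s_i'\le1.1s_i$;
- for $i>k$, we have $s_i'=0$ and $u_i'\le u_i+\mu\le1.1u_i$;
- on open pairs, $b'_{ij}=0$ and $v'_{ij}\le1.1v_{ij}$;
- on closed pairs, $v'_{ij}=0$ and $b'_{ij}=b_{ij}$.

Here we used $h\le1.1(h-101)$. Hence $\langle\nabla Q,p\rangle\le-0.9Q$, and (3.4) gives $\lambda\langle\nabla Q,p\rangle\le-0.9\lambda+\zeta$. Also $-\sum_i[p_s]_i\le\mu$. Since $m_{ij}=b_{ij}\ge0$ on open pairs, (3.4) gives

$$\langle\omega^+-\omega^-,p_b\rangle\le\sum_{\rm open}\omega^-_{ij}b_{ij}\le\zeta.$$

To bound $\|p\|$, observe that $Q\le2$ implies

$$\sum_{i<k}(h-s_i)=\sum_{i\le k}u_i\le100+\frac2{h-100}\le101,\qquad\sum_{\rm open}b_{ij}\le2+\frac2{h-101}\le3.$$

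Thus $\|p\|\le\|p\|_1\le(101+2\mu)+3+(101+\mu)\le210$. Substitution in (3.5) gives $0.9\lambda\le0.02+423\zeta$, so $\lambda\le0.07$.

Now (3.7) gives $\nu\le0.22$. Together with (3.6), this contradicts $\|(\nu,\lambda,\omega^+,\omega^-)\|=1$. □

**Lemma 3.2.** Let $q\ge1$ and $\epsilon_p\le\epsilon_c\le\epsilon_d^2$, with $\epsilon_d\le\zeta$. Every reliable deterministic method needs at least $\lfloor h_0^{-1}(\zeta/\epsilon_d)^{(q+3)/(q+1)}\rfloor$ evaluations on some problem in $\mathcal P_q$.

**Proof.** Put

$$\vartheta=\epsilon_d/\zeta\le1,\qquad h=h_0\vartheta^{-(q-1)/(q+1)},\qquad T=\lfloor1/(\vartheta^2h)\rfloor.$$

Then $T$ is the stated number, and we may suppose that $T\ge2$. Replace each function $F$ in (3.2) by $\vartheta^2F(\cdot/\vartheta)$. We continue to describe points in the unscaled coordinates.

The Hessian of $Q$ has norm at most two. By (3.1), the second derivatives of the scaled problem are uniformly bounded. For $q\ge2$, its derivatives of order $q+1$ are bounded by $2\kappa_{q+1}\vartheta^{1-q}h^{-(q+1)}\le2\kappa_{q+1}$.

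Choose $\Lambda$ so large that Lemma 3.1 holds for each of the finitely many $\pi$, and that a scaled violation of at most one forces $-1\le s_i\le h+1$. The objective then varies by at most $\vartheta^2T(h+2)\le2$ on $\mathcal C_1$, so the problem lies in $\mathcal P_q$.

Conditions (2.2) for the scaled problem imply (2.2) for (3.2) with tolerances $\epsilon_p/\vartheta^2$, $\epsilon_d/\vartheta$ and $\epsilon_c/\vartheta^2$. None of these exceeds $\zeta$. The start is feasible, so a reliable method must return a point with $\|v_T/h-e_{\pi_T}\|<\frac12$.

The closed balls of radius $\frac12$ about $e_1,\dots,e_T$ are disjoint. When the method names its $k$-th point, for $k\le T-1$, we can therefore choose $\pi_{k+1}$ so that

$$\|v_{k+1}/h-e_{\pi_{k+1}}\|>\tfrac12\quad\text{at each of the first }k\text{ points}.$$

This choice and the later ones make rows $k+2,\dots,T$ of $\psi$ identically $102$ near the $k$-th point. The other rows depend only on $\pi_1,\dots,\pi_{k+1}$. Each evaluation can thus be answered consistently with the final problem. If the method stops early, we complete $\pi$ by the same rule. None of the first $T-1$ points is then an acceptable output. □

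### 3.2 The complementarity and feasibility tolerances

The other two terms arise already in one variable. The arguments adapt classical ideas on the optimality of bisection [14] and on the maximal order of root-finding methods [3].

**Lemma 3.3.** Let $q\ge1$ and $\epsilon_d\le\frac14$. A reliable deterministic method that uses at most $k$ evaluations on every problem in $\mathcal P_q$ must have $5^{-(q+1)k}\le2\epsilon_c$.

**Proof.** We minimize $-x$ subject to $c_1(x)\ge0$ and $x\ge0$, starting from $x_0=0$. The function $c_1$ will satisfy $|c_1'|\le1$. The dual condition in (2.2) then gives

$$1+|y_2|-|y_1|\le\tfrac12(1+|y_1|+|y_2|).$$

Hence $\|(y,1)\|\le1+|y_1|+|y_2|\le4|y_1|$, and the complementarity condition forces $|c_1(x)|\le4\epsilon_c$.

Let $I_0=[0,D]$ and $A_j=2\cdot5^{-(q+1)j}$. Set $c_1=2$ to the left of $I_0$ and $c_1=-2$ to its right. Given the $j$-th point, choose $I_j$ to be the second or the fourth closed fifth of $I_{j-1}$, so as to avoid that point.

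On the left part of $I_{j-1}\setminus I_j$, let $c_1$ decrease from $A_{j-1}$ to $A_j$. On the right part, let it decrease from $-A_j$ to $-A_{j-1}$. After $k$ points, complete $c_1$ on $I_k$ by passing from $A_k$ to $-A_k$. For each piece, use an affine rescaling of one fixed smooth monotone function that is flat at both ends.

The pieces added at stage $j$ have length at least $D5^{-j}$. On them, the $i$-th derivative is $O(D^{-i}5^{-j(q+1-i)})$. A sufficiently large $D$, depending only on $q$, therefore bounds the derivatives of orders $1,\dots,q+1$ by one. Also $\mathcal C_1\subseteq[-1,D]$, so the problem lies in $\mathcal P_q$.

The start is feasible, and $|c_1|\ge A_k$ at all $k$ points. Hence $A_k\le4\epsilon_c$. □

**Lemma 3.4.** Let $q\ge1$ and $\epsilon_d\le\frac14$. There is $\gamma\in(0,\frac18]$, depending only on $q$, such that a reliable deterministic method using at most $k$ evaluations on every problem in $\mathcal P_q$ must have $\gamma^{(q+1)^k}\le2\epsilon_p$.

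**Proof.** Take $f=0$, $x_0=1$ and a single equality constraint. Put $c^{(0)}(x)=x$, $r_0=0$, $t_0=1$ and $t_j=\gamma t_{j-1}^{q+1}$. Given the $j$-th point, choose $r_j\in\{r_{j-1}-t_j,\ r_{j-1}+t_j\}$ at distance at least $t_j$ from it. Answer the evaluation using

$$c^{(j)}(x)=c^{(j-1)}(x)-(r_j-r_{j-1})\,\beta\left(\frac{x-r_{j-1}}{t_{j-1}}\right).$$

Since $2t_j\le t_{j-1}/4$, the new bump equals one on $[r_j-t_j,r_j+t_j]$, and $c^{(j)}(x)=x-r_j$ there. Later bumps are supported in the interior of this interval, so they do not alter earlier answers.

At any point, at most one bump is not locally constant. For small $\gamma$, the derivatives of $c^{(k)}(x)-x$ of orders $1,\dots,q+1$ are therefore at most $\frac12$ in modulus. The problem with $c=c^{(k)}$ lies in $\mathcal P_q$, and $c'\ge\frac12$ rules out (2.3).

All $k$ points are at distance at least $t_k$ from the zero $r_k$. At each of them, $|c|\ge\frac12t_k\ge\frac12\gamma^{(q+1)^k}$, and the claim follows from (2.2). □

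Combining the examples gives our second main result.

**Theorem 3.5.** For each $q\ge1$ there are positive constants $\kappa_q^{\rm low}$ and $\bar\epsilon_q$ with the following property. Let $\epsilon_d\le\bar\epsilon_q$ and $\epsilon_p\le\epsilon_c\le1$, and suppose that $q=1$ or $\epsilon_c\le\epsilon_d^2$. Then every reliable deterministic method needs at least $\kappa_q^{\rm low}B$ evaluations on some problem in $\mathcal P_q$, where $B$ is given by (2.22). For such tolerances, the order of (2.21) is optimal.

**Proof.** If $\epsilon_c\le\epsilon_d^2$, Lemma 3.2 gives a lower bound proportional to the first term of $B$.

For $q=1$ and any $\epsilon_c$, we use [4, Thm. 1] instead. It states that a deterministic method needs $\Omega(\epsilon_d^{-2})$ evaluations to achieve $\|g\|\le\epsilon_d$ on some smooth $f$ with 1-Lipschitz gradient and $f(x_0)-\inf f\le1$. The function used there is a scaled and rotated sum of bounded terms, and its whole range is bounded by an absolute constant. It therefore gives an unconstrained member of $\mathcal P_1$, for which (2.2) reads $\|g\|\le\epsilon_d$.

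Lemmas 3.3 and 3.4 give lower bounds proportional to the second and third terms of $B$, less constants depending only on $q$. The worst-case cost is at least the average of the three lower bounds. For small $\epsilon_d$, the first absorbs these constants. □

## 4 Conclusion

Under the assumptions of [6], and with no constraint qualification, a scaled KKT point or an indication of local infeasibility can be found in $O(\epsilon_d^{-2}+\log\epsilon_c^{-1}+\log\log\epsilon_p^{-1})$ evaluations for all $\epsilon_p\le\epsilon_c$. Infeasibility can be reported only in the first phase, and no reliable deterministic method has a better dimension-independent order. Lipschitz derivatives of order $q$ replace the exponent $2$ by $(q+3)/(q+1)$, which is optimal in the same sense when $\epsilon_c\le\epsilon_d^2$.

We have not established optimality for $q\ge2$ with larger $\epsilon_c$, for randomized methods, or for methods allowed to report infeasibility from a feasible start. It would also be useful to replace the test (2.7) by one of provably low arithmetic cost.
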